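# Which geometries preserve the VC-dimension under evasion attacks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cullina, Bhagoji and Mittal showed that a norm-bounded evasion adversary leaves the VC-dimension of halfspaces exactly unchanged. In this paper, we ask the converse question: what does this equality force on the classifiers and on the adversary? We consider linear classifiers built on $D$ analytic features of a $d$-dimensional space, and an adversary with a small budget in an analytic Riemannian metric. For $d\ge3$ and $D\ge4$, we give a complete answer. The adversarial VC-dimension equals the standard one if and only if the metric has constant curvature and the classifiers form a linear system of spheres. For halfspaces, we also show that dimension four is exactly where this rigidity begins. In the plane no proper geodesic metric raises their VC-dimension, and in three dimensions a metric of nonconstant curvature can preserve it.

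## 1 Introduction

An evasion adversary perturbs a test example in order to have it misclassified. Cullina, Bhagoji and Mittal [6] introduced the *adversarial VC-dimension* to measure how this changes the capacity of a hypothesis class. They proved that for halfspaces in $\mathbb R^d$ and any norm it is exactly $d+1$, the same as with no adversary. They also showed that it can be much larger than the VC-dimension for other classes. Later work has supplied upper bounds for broad families [1, 8] and further examples of blow-up [12, 14].

These results do not explain when the exact equality holds. Classifiers are usually linear in a nonlinear representation of the input, and the cost of a perturbation may vary from point to point, as it does for an adversary confined to a data manifold. The proof in [6] gives no indication of which of these changes it can survive.

In this paper, we let the representation and a Riemannian cost vary together and determine when the equality holds. Although the hypothesis only counts error patterns, it determines the local geometry: the space must be Euclidean, spherical or hyperbolic, and the decision boundaries must be its spheres and their limits. We call such models *round*. In every other model, we find a one-parameter family of classifiers that all touch the same adversarial neighborhoods, and use it to shatter one example too many.

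**Contributions:** We show that round models keep their VC-dimension at small budgets (Theorem 1). Our main result is that, when $d\ge3$ and $D\ge4$, every other model has adversarial VC-dimension strictly above its VC-dimension at all small budgets (Theorem 2). In particular, this happens for every metric once $D\ge d+2$. Finally, we show that rigidity fails for halfspaces in dimensions two and three (Theorems 3 and 4).

## 2 Linear models and Riemannian adversaries

In this section, we set up the problem and define round models. Table 1 lists the notation.

| Symbol | Usage |
|---|---|
| $\mathcal X$, $d$ | Space of examples and its dimension |
| $g$, $\rho$ | Riemannian metric and its distance |
| $R_\epsilon=\{(x,y):\rho(x,y)\le\epsilon\}$ | Nearness relation |
| $N(x)$ | Closed ball of radius $\epsilon$ about $x$ |
| $V$, $n=D+1$ | Space of score functions and its dimension |
| $\mathrm{ev}_x\in V^*$ | The evaluation $f\mapsto f(x)$ |

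*Table 1: Basic notation*

Let $\mathcal X$ be a connected real-analytic manifold without boundary, with an analytic Riemannian metric $g$. Gradients, Hessians and inner products are those of $g$.

**Definition 1 (Linear model).** Let $\phi:\mathcal X\to\mathbb R^D$ be an analytic immersion whose image lies in no affine hyperplane. Put $V=\{a^T\phi-b:a\in\mathbb R^D,\ b\in\mathbb R\}$ and $\mathcal H=\{\operatorname{sgn}f:f\in V\}$. As in [6], $\operatorname{sgn}(0)=\bot$ is always wrong.

We have $\operatorname{VC}(\mathcal H)=n$ [7]. A function $f$ is *correct* on $(x,c)\in\mathcal X\times\{-1,1\}$ if $cf>0$ throughout $N(x)$. A list of labeled examples is *shattered* if $V$ achieves every pattern of correct and wrong answers on it. We write $\operatorname{AVC}_K(\mathcal H,R_\epsilon)$ for the supremum of the lengths of shattered lists located in $K$. The adversarial VC-dimension of [6] is $\operatorname{AVC}=\operatorname{AVC}_{\mathcal X}\ge\operatorname{AVC}_K$. Taking $K$ compact keeps small balls away from any edge of $\mathcal X$.

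Multiplying $V$ by a positive analytic function changes neither $\mathcal H$ nor the following property:
$$f\mapsto(f(x),\nabla f(x))\ \text{ maps } V \text{ onto } \mathbb R\times T_x\mathcal X\ \text{ for every }x.\tag{1}$$

**Definition 2 (Round model).** The model is round if, after such a multiplication, every $f\in V$ satisfies $\operatorname{Hess}f=\sigma_f\,g$ for some function $\sigma_f$.

The geometric meaning of this equation is classical; see [15].

**Lemma 1.** *Let $d\ge3$. Suppose that $V$ satisfies (1) and that $\operatorname{Hess}f=\sigma_fg$ for all $f\in V$. Then $g$ has constant curvature $\kappa$, $d\sigma_f=-\kappa\,df$, and $|\nabla f|^2-2f\sigma_f-\kappa f^2$ is constant.*

*Proof.* The curvature tensor satisfies $\mathrm{Rm}(X,Y)\nabla f=d\sigma_f(X)Y-d\sigma_f(Y)X$. Pairing with $\nabla f$ gives $d\sigma_f\wedge df=0$. Where $df\ne0$ we may therefore write $d\sigma_f=-\kappa_f\,df$, and every plane containing $\nabla f$ has curvature $\kappa_f$. By (1), all planes at a point have the same curvature, which is constant by Schur's lemma. The last claim follows by differentiation. ∎

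In a round model, put $\mu_f=\sigma_f+\kappa f/2$, and let $r=r(t)$ solve $r'=1+\kappa r^2/4$ with $r(0)=0$. Solving $f''=\sigma_f$, $\sigma_f'=-\kappa f'$ along the geodesic with unit velocity $\xi$ gives
$$(1+\kappa r^2/4)\,f(\exp_x t\xi)=f(x)+r\langle\nabla f(x),\xi\rangle+\tfrac12r^2\mu_f(x).\tag{2}$$
So in the stereographic coordinate $r\xi$, the decision boundaries are spheres and hyperplanes. Moreover, $n$ is $d+1$ or $d+2$.

For the $\ell_2$ adversary on $\mathbb R^d$, the features $x$ and $(x,|x|^2)$ give round models. Halfspaces are also round for the Klein and Poincaré metrics on the ball. For the Fisher metric on the open probability simplex with $d\ge4$, the features $\sqrt{p_i}$ give a round model. The features $p_i$ do not, because the boundary $p_1+p_2=1/2$ is not a piece of a sphere.

## 3 Round models keep their VC-dimension

In this section, we put the corrupted classifiers of a round model into a form to which the linear dependence argument of [6] applies.

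**Theorem 1.** *Let $d\ge3$ and let the model be round. For every compact $K$ with nonempty interior, $\operatorname{AVC}_K(\mathcal H,R_\epsilon)=D+1$ for all sufficiently small $\epsilon>0$.*

*Proof.* By analyticity, $K$ contains $n$ points with independent evaluations. They are shattered when $\epsilon$ is small.

For the upper bound, normalize $V$ as in Definition 2, let $r=r(\epsilon)$, and put
$$\ell_x(f)=f(x)-\tfrac12r^2\mu_f(x),\qquad \bar\ell_x(f)=f(x)+\tfrac12r^2\mu_f(x).$$
By Lemma 1, $Q(f)=|\nabla f|^2-2f\mu_f$ and $J(f)=\mu_f+\kappa f/2$ are constants. We claim that for every $f$ there are $\tilde f\in V$ and $\theta\ge0$ such that, for $x\in K$,
$$f\text{ is correct on }(x,c)\iff c\,\ell_x(\tilde f)>\theta.\tag{3}$$

By (2), $f$ is correct on $(x,1)$ exactly when $q(s)=f(x)+|\nabla f(x)|s+\mu_f(x)s^2/2$ is positive on $[-r,r]$. We have
$$q(r)q(-r)=\ell_x(f)^2-r^2Q(f),\qquad q(r)+q(-r)=2\bar\ell_x(f).$$
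If $Q(f)\ge0$ and $\mu_f(x)\ne0$, the roots of $q$ are real and have product $2f(x)/\mu_f(x)$. Given $q(\pm r)>0$, either both roots or neither lie in $(-r,r)$, and neither does exactly when $\ell_x(f)>0$. Hence for $Q(f)\ge0$, including the immediate case $\mu_f(x)=0$,
$$f\text{ is correct on }(x,c)\iff c\,\ell_x(f)>r\sqrt{Q(f)}\ \text{ and }\ c\,\bar\ell_x(f)>0.\tag{4}$$
If $Q(f)<0$, then $f$ has no zeros and its sign is constant.

Suppose $n=d+1$. Take $\tilde f=f$ and $\theta=r\sqrt{\max(Q(f),0)}$. Up to the sign of $f$, (3) can fail in only two ways:

- $Q(f)\ge0$, $\ell_x(f)>\theta$ and $\bar\ell_x(f)\le0$;
- $Q(f)<0$ and $\ell_x(f)\le0<f(x)$.

In both cases $\mu_f(x)\ne0$, $|f(x)|\le r^2|\mu_f(x)|/2$ and $|\nabla f(x)|\le r|\mu_f(x)|$. But the map (1) is bijective, so $|\mu_f|\le C_K(|f|+|\nabla f|)$ on $K$ for a constant $C_K$. For small $r$, neither case occurs.

Suppose $n=d+2$. Then $V$ is the full solution space of $\operatorname{Hess}f=\sigma g$, $d\sigma=-\kappa\,df$. So it contains $1$, and $\ell_x(1)=1-\kappa r^2/4>0$. Since
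$$(1+\kappa r^2/4)\,\bar\ell_x=(1-\kappa r^2/4)\,\ell_x+r^2J,$$
condition (4) reads $c\,\ell_x(f)>\theta_c$ with $\theta_{\pm1}\ge0$ independent of $x$. Adding a constant to $f$ gives (3) with $\theta=(\theta_1+\theta_{-1})/2$. If $Q(f)<0$, take $\tilde f=\pm1$ and $\theta=0$.

Now, given $n+1$ examples, choose $w\ne0$ with $\sum_jw_jc_j\ell_{x_j}=0$ and $\sum_jw_j\ge0$. If some $f$ were correct exactly where $w_j>0$, then (3) would give $0>\theta\sum_jw_j\ge0$. ∎

## 4 All other models gain dimension

We say that a model *has excess* if, for some compact $K$, $\operatorname{AVC}_K(\mathcal H,R_\epsilon)\ge D+2$ for all sufficiently small $\epsilon>0$.

**Theorem 2.** *Let $d\ge3$ and $D\ge4$. Every model that is not round has excess.*

We assume these bounds on $d$ and $D$ throughout the section. We first give a criterion for excess. Applied at order $\epsilon$, it forces the decision boundaries to be spheres for a conformally equivalent metric. Applied at orders $\epsilon^3$ and $\epsilon^4$, it constrains the conformal factor.

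Let $\delta(x,f)$ be the distance from $x$ to $\{f=0\}$, with the sign of $f(x)$. For $x$ in a compact set and small $\epsilon$, $f$ is correct on $(x,c)$ exactly when $c\,\delta(x,f)>\epsilon$. If $y$ is a regular zero of $f_0$, then $\delta$ is smooth near $(y,f_0)$, and there
$$\delta(x,f)=f(x)/|\nabla f(x)|+O(f(x)^2).$$

### 4.1 Shattering with a pencil

A *pencil* is a two-dimensional subspace $\Pi\subseteq V$. Let $Z(\Pi)$ be the set of points at which every nonzero $f\in\Pi$ has $f=0$ and $df\ne0$. It is a submanifold of dimension $d-2$. Evaluations at its points lie in the annihilator $\Pi^\perp$, which has dimension $n-2$. By (1), the pairs $(x,\Pi)$ with $x\in Z(\Pi)$ form a connected analytic manifold $\mathcal T$.

Call $(x,\Pi)\in\mathcal T$ *good* if the following two conditions hold.

- The evaluations at points of $Z(\Pi)$ span $\Pi^\perp$.
- Every nonzero $e\in T_xZ(\Pi)$ is the initial velocity of an analytic curve $\gamma$ in $Z(\Pi)$ such that $\mathrm{ev}_{\gamma(s)}$ and its first two derivatives are independent at $s=0$.

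Goodness is unaffected by multiplying $V$ by a positive analytic function.

**Lemma 2.** *The good pairs contain a nonempty open subset of $\mathcal T$.*

*Proof.* For a generic tuple $y_1,\dots,y_{n-2}$, the evaluations are independent, so the functions vanishing on the tuple form a pencil $\Pi$. The functions with $f(y_j)=0$ and $df(y_j)=0$ form a space of dimension $n-1-d\le n-3$. The other $n-3$ points can be chosen so that no nonzero member of this space vanishes at all of them. By analyticity, this holds for every $j$ when the tuple is generic, and then all $y_j$ lie in $Z(\Pi)$. So $\Pi$ satisfies the first condition, as do all nearby pencils by the implicit function theorem.

If $d\ge4$, the second condition always holds. Indeed, we can add to the acceleration of $\gamma$ a vector $e'\in T_xZ(\Pi)$ independent of $e$, and the functionals $f(x)$, $df(e)$, $df(e')$ are independent by (1).

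If $d=3$, then $D>d$, so the second fundamental form of $\phi$ is not identically zero. It is therefore nonzero on the line $T_xZ(\Pi)$ for a dense open set of pairs. These pairs satisfy the second condition. ∎

**Definition 3 (Configuration).** A configuration for $\Pi$ consists of points $y_0,\dots,y_{n-2}\in Z(\Pi)$ and labels $c_j$, such that the evaluations at $y_1,\dots,y_{n-2}$ form a basis of $\Pi^\perp$. Its *weights* are the unique numbers $\nu_j$ with $\nu_0=1$ and $\sum_j\nu_j\mathrm{ev}_{y_j}=0$.

Two close pairs of oppositely labeled points let us compare two locations.

**Lemma 3.** *Let $(x,\Pi)$ be good, let $\gamma$ be a curve as above, and let $x'=\gamma(s)$ with $s\ne0$ small. Fix a compact interval $I\subset(0,\infty)$. For small $\eta>0$ there are configurations with fixed labels, analytic in $\tau\in I$, such that for every continuous function $E$,*
$$\sum_j\nu_jc_jE(y_j)\to2\big(E(x)-\tau E(x')\big)\quad\text{as }\eta\to0,\text{ uniformly in }\tau.$$

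*Proof.* Write $w(s)=\mathrm{ev}_{\gamma(s)}$. Complete $w(0),w'(0),w''(0)$ to a basis of $\Pi^\perp$ by evaluations at points $y_4,\dots,y_{n-2}\in Z(\Pi)$. Modulo these evaluations and $w(0)$, and in the coordinates given by $w'(0),w''(0)$,
$$w(s)=(s,s^2/2)+O(s^3),\qquad w'(s)=(1,s)+O(s^2).$$
Hence $w(0)$, $w(s)$ and these evaluations span a hyperplane of $\Pi^\perp$ containing neither $w'(0)$ nor $w'(s)$. Modulo this hyperplane, $w'(0)=\alpha w'(s)$ with $\alpha\ne0$. Take
$$(y_0,y_1,y_2,y_3)=\big(\gamma(\eta),\ \gamma(0),\ \gamma(s+\alpha\eta/\tau),\ \gamma(s)\big)$$
with labels $(1,-1,1,-1)$, and label the remaining points $1$. The quotients $(\mathrm{ev}_{y_0}-\mathrm{ev}_{y_1})/\eta$ and $(\mathrm{ev}_{y_2}-\mathrm{ev}_{y_3})/\eta$ tend to $w'(0)$ and $\alpha w'(s)/\tau$. So this is a configuration, and its weights tend to $(1,-1,-\tau,\tau,0,\dots,0)$. ∎

Let $C$ be the unit circle of an inner product on $\Pi$. A continuous function $\Delta$ on $C$ *oscillates* if two lines through the origin divide $C$ into four open arcs, on each of which $\Delta$ takes both signs. An even function taking both signs oscillates: draw the lines through a positive point and a negative point. A nonzero pure third harmonic also oscillates: use perpendicular lines.

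**Lemma 4.** *Fix a configuration, points $x_j=x_j(\epsilon)$ tending to $y_j$ as $\epsilon\to0$, and an oscillating function $\Delta$. Suppose that whenever $f_\epsilon\to f\in C$, $\Delta(f)\ne0$ and*
$$\delta(x_j,f_\epsilon)=c_j\epsilon\qquad(1\le j\le n-2),\tag{5}$$
*the number $c_0\epsilon-\delta(x_0,f_\epsilon)$ has the sign of $\Delta(f)$ for small $\epsilon$. Then the model has excess.*

*Proof.* The map $z\mapsto\mathrm{ev}_z|_\Pi$ is a submersion at $y_0$. So there are points $z,z'$ whose evaluations on $\Pi$ have the two lines as kernels. We shatter the $n+1$ examples $(x_j,c_j)$, $(z,1)$ and $(z',1)$.

Given a pattern, choose $f\in C$ on the arc with the required signs at $z$ and $z'$, and with the sign of $\Delta(f)$ required at $x_0$. The map $h\mapsto(\delta(y_j,h))_{j\ge1}$ is a submersion at $f$. The implicit function theorem therefore gives $f_\epsilon\to f$ satisfying (5).

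For small $\epsilon$, this function gives the required answers at $x_0$, $z$ and $z'$, with strict inequalities. The map $h\mapsto(\delta(x_j,h))_{j\ge1}$ is a submersion at $f_\epsilon$, so an arbitrarily small change in $f_\epsilon$ gives any desired answers at the other examples. ∎

### 4.2 First order: the boundaries are spheres

**Lemma 5.** *Suppose that the model has no excess. After multiplying $V$ by a positive analytic function $\lambda$, there are an analytic symmetric tensor $S$ and analytic functions $\mu_f$, linear in $f\in V$, such that*
$$\operatorname{Hess}f=\mu_fg-fS,\qquad d\mu_f=-S(\nabla f,\cdot),\qquad Q(f):=|\nabla f|^2-2f\mu_f\ \text{ is constant}.\tag{6}$$
*The tensor $\nabla S$ is symmetric in all three arguments.*

*Proof.* For any configuration, take $x_j=y_j$ and $\Delta(f)=\sum_j\nu_jc_j|\nabla f(y_j)|$. Under (5), we have $f_\epsilon(y_j)=c_j\epsilon|\nabla f(y_j)|+o(\epsilon)$ for $j\ge1$. The relation $\sum_j\nu_jf_\epsilon(y_j)=0$ then gives
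$$c_0\epsilon-\delta(y_0,f_\epsilon)=\epsilon\,\Delta(f)/|\nabla f(y_0)|+o(\epsilon).$$
By Lemma 4, the even function $\Delta$ cannot take both signs.

In the setting of Lemma 3, it follows that $|\nabla f(x)|/|\nabla f(x')|$ is the same for all nonzero $f\in\Pi$. Otherwise we could choose $\tau$ between two of its values. Thus, at a good pair, each derivative along $Z(\Pi)$ of the quadratic form $f\mapsto|\nabla f|^2$ on $\Pi$ is a multiple of that form. This is an analytic condition, so by Lemma 2 it holds on all of $\mathcal T$.

Fix $x$. Since $V$ contains the constants, we may subtract $f(x)$ from any $f$. We conclude that
$$\omega(e)=\operatorname{Hess}f(\nabla f,e)/|\nabla f|^2$$
is the same for all $f\in V$ with $0\ne\nabla f\perp e$. (Two functions with parallel gradients can be compared through a third.) The function $\omega$ is linear on every hyperplane of $T_x\mathcal X$, hence linear, and it defines an analytic one-form. On each regular level set of each $f$, it agrees with $d\log|\nabla f|$. Any two tangent vectors at a point are tangent to such a level set, so $d\omega=0$.

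Put $T_f=\operatorname{Hess}f-\omega\otimes df-df\otimes\omega$. Then $T_f(\nabla f,e)=0$ for $e\perp\nabla f$. Polarization gives
$$T_f(\nabla h,e)+T_h(\nabla f,e)=0\qquad\text{for }e\perp\nabla f,\nabla h.$$
Suppose $f_1,f_2,f_3$ have nonzero orthogonal gradients $\xi_i$. Any two of $T_{f_1}(\xi_2,\xi_3)$, $T_{f_2}(\xi_1,\xi_3)$ and $T_{f_3}(\xi_1,\xi_2)$ sum to zero, so all three vanish. Therefore $T_f=b_fg+b_f'\,df\otimes df$ whenever $\nabla f\ne0$.

Write such an $f$ as $f_1+f_2$ with nonzero orthogonal gradients $\xi_1,\xi_2$. Then
$$b'_f|\xi_1|^2|\xi_2|^2=T_{f_1}(\xi_1,\xi_2)+T_{f_2}(\xi_1,\xi_2)=0.$$
By linearity, $T_f=b_fg$ for every $f\in V$.

On the universal cover, write $\omega=du$. The Hessian of $f$ in the metric $\hat g=e^{2u}g$ is $\sigma_f\hat g$, where $\sigma_f=e^{-2u}(b_f+\langle\omega,df\rangle)$. By Lemma 1, $\hat g$ has constant curvature $\hat\kappa$, and
$$e^{-2u}|\nabla f|^2-2f\sigma_f-\hat\kappa f^2\tag{7}$$
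is constant. Every point is a regular zero of some $f$. Evaluating (7) at its lifts shows that $u$ descends to $\mathcal X$. Set
$$\lambda=e^{-u},\qquad\zeta=\tfrac12(|\omega|^2+\hat\kappa e^{2u}),\qquad S=\nabla\omega-\omega\otimes\omega+\zeta g,\qquad\mu_{\lambda f}=\lambda(b_f+\zeta f).$$
Direct differentiation gives the first equation of (6) for $\lambda f$, and $Q(\lambda f)$ equals (7).

Now rename $\lambda V$ as $V$. Differentiating $Q(f)$ gives $f\cdot(d\mu_f+S(\nabla f,\cdot))=0$, which implies the second equation. At a zero of $f$, one more differentiation gives
$$\operatorname{Hess}\mu_f(X,Y)=-(\nabla_XS)(\nabla f,Y)-\mu_fS(X,Y).\tag{8}$$
The left side is symmetric in $X$ and $Y$, and $\nabla f$ is arbitrary, so $\nabla S$ is symmetric. ∎

### 4.3 Higher order: the curvature is constant

From now on, the model has no excess and $V$ is normalized as in Lemma 5. It remains to show that $S$ is a pointwise multiple of $g$. If $Z(\Pi)$ is nonempty, then $Q$ is positive definite on $\Pi$, and we take $C=\{f\in\Pi:Q(f)=1\}$.

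**Lemma 6.** *Let $Q(f)=1$, $f(p)=0$, $\xi=\nabla f(p)$ and $x=\exp_pt\xi$. Then, locally uniformly in $(p,f)$,*
$$f(x)-\tfrac{t^2}2\mu_f(x)=t+\tfrac{t^3}6S(\xi,\xi)+t^4\Big(\tfrac18(\nabla_\xi S)(\xi,\xi)+\tfrac16\mu_f(p)S(\xi,\xi)\Big)+O(t^5).$$

*Proof.* Along the geodesic $\gamma(t)=\exp_pt\xi$, write $y=f\circ\gamma$, $\mu=\mu_f\circ\gamma$ and $\pi=S(\gamma',\gamma')=\pi_0+\pi_1t+O(t^2)$. By (6), $y''=\mu-\pi y$. The component of $\nabla f$ normal to $\gamma'$ vanishes at $0$ and has derivative $O(y)$, so it is $O(t^2)$. Thus $\mu'=-\pi y'+O(t^2)$. From $y(0)=0$, $y'(0)=1$ and $\mu(0)=\mu_0$, we obtain
$$\mu=\mu_0-\pi_0t-\tfrac12(\pi_1+\pi_0\mu_0)t^2+O(t^3),$$
$$y=t+\tfrac12\mu_0t^2-\tfrac13\pi_0t^3-\big(\tfrac18\pi_1+\tfrac1{12}\pi_0\mu_0\big)t^4+O(t^5).$$
Subtracting $t^2\mu/2$ from $y$ gives the claim. ∎

To detect these terms we must cancel the term of order $\epsilon$. Call a configuration *balanced* if it is the member $\tau=\tau_0$ of a continuous family of configurations, with a fixed pencil and fixed labels, in which $\sum_j\nu_jc_j$ takes both signs arbitrarily near $\tau_0$. An analytic family over an interval in which this sum takes both signs has a balanced member.

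**Lemma 7.** *Fix a balanced configuration and $k\in\{3,4\}$. Suppose that for $x$ near any $y_j$ and $f$ near $C$ with $Q(f)=1$, the distance $t=\delta(x,f)$ satisfies*
$$f(x)-\tfrac{t^2}2\mu_f(x)=t+t^3\big(M(x)+\beta(f)\big)+t^kE(x,f)+O(t^{k+1}),\tag{9}$$
*where $M$, $\beta$ and $E$ are continuous. Then there is no affine function $L$ on $\Pi$ for which $\Delta(f)=\sum_j\nu_jc_j^kE(y_j,f)-L(f)$ oscillates.*

*Proof.* Write $L=L_0+L_1$ with $L_0$ constant, and extend $L_1$ linearly to $V$. Define functionals
$$\ell_j(f)=f(x_j)-\tfrac{\epsilon^2}2\mu_f(x_j)-\mathbf 1(j=0)\,\epsilon^kL_1(f).$$
By the implicit function theorem, we can choose $x_j=x_j(\epsilon,\tau)$ continuously, with $x_j(0,\tau)=y_j(\tau)$, so that every $\ell_j$ lies in $\Pi^\perp$. The weights extend continuously to a relation $\sum_j\nu_j\ell_j=0$ with $\nu_0=1$. The intermediate value theorem gives $\tau(\epsilon)\to\tau_0$ with
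$$\sum_j\nu_jc_j\big(1+\epsilon^2M(x_j)\big)=-\epsilon^{k-1}L_0.\tag{10}$$
In particular, $\sum_j\nu_jc_j=O(\epsilon^2)$.

Let $f_\epsilon\to f\in C$ satisfy (5), scaled so that $Q(f_\epsilon)=1$. Put
$$\Phi_j(t)=t+\tfrac{t^2}2\mu_{f_\epsilon}(x_j)+t^3\big(M(x_j)+\beta(f_\epsilon)\big)+t^kE(x_j,f_\epsilon).$$
The relation $\sum_j\nu_j\ell_j(f_\epsilon)=0$ and (10) give
$$\sum_j\nu_j\big(\Phi_j(c_j\epsilon)-f_\epsilon(x_j)\big)=\epsilon^k\big(\Delta(f)+o(1)\big),$$
because the terms containing $\beta$ contribute $O(\epsilon^5)$. By (9), the summands with $j\ge1$ are $O(\epsilon^{k+1})$. Hence $f_\epsilon(x_0)=O(\epsilon)$, and so $t=\delta(x_0,f_\epsilon)=O(\epsilon)$. Using (9) once more,
$$\Phi_0(c_0\epsilon)-\Phi_0(t)=\epsilon^k\big(\Delta(f)+o(1)\big).$$
Since $\Phi_0$ is increasing on a fixed neighborhood of $0$, the number $c_0\epsilon-t$ has the sign of $\Delta(f)$ whenever $\Delta(f)\ne0$ and $\epsilon$ is small. By Lemma 4, $\Delta$ cannot oscillate. ∎

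*Proof of Theorem 2.* We show that $S$ is a multiple of $g$. By (6), the model is then round.

**Third order.** By Lemma 6, (9) holds with $k=3$, $M=\beta=0$ and $E=S(\nabla f,\nabla f)/6$. For a balanced configuration, the even function $\sum_j\nu_jc_jE(y_j,f)$ must therefore be constant on $C$.

In the families of Lemma 3, $\sum_j\nu_jc_j\to2(1-\tau)$. So they have balanced members with $\tau\to1$ as $\eta\to0$. In the limit, the forms $S(\nabla f,\nabla f)$ at $x$ and at $x'$ differ on $\Pi$ by a multiple of $Q$. Thus the derivatives of this form along $Z(\Pi)$ are multiples of $Q$. This holds at good pairs, and hence on all of $\mathcal T$ by analyticity.

Let $f_1,f_2$ vanish at $x$, and let $\xi_1=\nabla f_1$, $\xi_2=\nabla f_2$ and $\xi_3$ be orthonormal there. Then $f_1$ and $f_2$ are $Q$-orthogonal, so $S(\nabla f_1,\nabla f_2)$ has zero derivative along $\xi_3$. By (6), this says
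$$(\nabla_{\xi_3}S)(\xi_1,\xi_2)+\mu_{f_1}S(\xi_2,\xi_3)+\mu_{f_2}S(\xi_1,\xi_3)=0.\tag{11}$$

The equations (6) determine $f$ from $(f,\nabla f,\mu_f)$ at one point, so $n\le d+2$. If $n=d+2$, we can vary $\mu_{f_1}(x)$ in (11) while keeping everything else fixed. Then $S(\xi_2,\xi_3)=0$ for all orthonormal pairs, and we are done.

**The remaining case.** Let $n=d+1$, so that $d=D\ge4$, and suppose that $S$ is not everywhere a multiple of $g$. The map (1) is bijective, so
$$\mu_f=\langle v,\nabla f\rangle+lf$$
for an analytic vector field $v$ and an analytic function $l$. Write $v_X=\langle v,X\rangle$ and $v_i=v_{\xi_i}$, and identify vectors with covectors. Differentiating at zeros of $f$ and using (6) gives
$$\nabla_Xv=-SX-lX-v_Xv.\tag{12}$$
In particular, $v$ is not identically zero. Choose an open set $U$ on which $v\ne0$ and $S$ is nowhere a multiple of $g$. Shrink $U$ so that $\phi$ is a chart on it with convex image. In this chart, $V$ consists of the affine functions multiplied by $\lambda$.

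Comparing (11) with a permuted copy and using the symmetry of $\nabla S$ gives
$$v_1S(\xi_2,\xi_3)=v_3S(\xi_1,\xi_2).$$
If $\xi_1\perp v$ and $\xi_2$ is not parallel to $v$, we can choose $\xi_3$ with $v_3\ne0$, so $S(\xi_1,\xi_2)=0$. By continuity, every nonzero vector orthogonal to $v$ is an eigenvector of $S$. Thus on $U$,
$$S=m\,g+B\,v\otimes v$$
for analytic functions $m$ and $B$, with $B\ne0$.

Substituting this and (12) into (11) gives $v_1v_2\,\big(dB(\xi_3)-2B^2v_3\big)=0$. Unless $\xi_3$ is parallel to $v$, we can arrange $v_1v_2\ne0$. Hence $dB=2B^2v$, and
$$(\nabla_XS)(Y,Y)=dm(X)|Y|^2-2B(m+l)\,v_Y\langle X,Y\rangle-2B\,v_Xv_Y^2.\tag{13}$$

For $e$ tangent to $\{f=0\}$, we have $d\mu_f(e)=-Bv_e\mu_f$. So $B\mu_f^2$ is constant on the connected set $\{f=0\}\cap U$. Call its value $6\beta(f)$.

**Fourth order.** In Lemma 6 we now have
$$S(\xi,\xi)=m(p)+6\beta(f)=m(x)-t\,dm(\xi)+6\beta(f)+O(t^2).$$
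So (9) holds in $U$ with $k=4$ and $M=m/6$. By (13), for $y\in Z(\Pi)\cap U$ and $f\in C$,
$$E(y,f)=(\text{linear in }f)+\big(\tfrac16-\tfrac14\big)B(y)\mu_f(y)^3=(\text{linear in }f)-\tfrac12\beta(f)\mu_f(y).$$
On $\Pi$, the function $\beta$ is a multiple of the square of a linear form. A product of three nonzero linear forms, restricted to $C$, is a linear function plus a nonzero third harmonic. Therefore, if $\beta$ is not identically zero on $\Pi$, Lemma 7 shows that every balanced configuration in $U$ satisfies
$$\sum_j\nu_j\mu_f(y_j)=0\qquad(f\in\Pi).\tag{14}$$

Fix $x\in U$ and a unit vector $\xi$ that is neither parallel nor orthogonal to $v$. Let $f$ vanish at $x$ with gradient $\xi$, so that $\beta(f)\ne0$. Let $e\perp\xi$ be any unit vector. Choose a pencil $\Pi\ni f$ with $x\in Z(\Pi)$ and $e\in T_xZ(\Pi)$. In our chart, $Z(\Pi)$ is flat of dimension $d-2\ge2$, so it contains a second direction $e'$. Take
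$$(y_0,y_1,y_2,y_3)=\big(x+se,\ x-se,\ x+\tau\eta e',\ x-(1-\tau)\eta e'\big)$$
with labels $(1,-1,1,-1)$, and complete them to a configuration in $U$. Its weights are the numbers
$$\big(1,\ 1,\ -2(1-\tau),\ -2\tau,\ 0,\dots,0\big)$$
multiplied by $\lambda(y_0)/\lambda(y_j)$. For small $s,\eta>0$, the sum $\sum_j\nu_jc_j$ is close to $4\tau-2$. So some $\tau\in(0,1)$ gives a balanced configuration.

Apply (14) and let $\eta\to0$. We find that $F=\mu_f/\lambda$ satisfies $F(x+se)+F(x-se)=2F(x)$ for small $s$.

Let $h\in V$ have the same value and gradient as $\mu_f$ at $x$. Since $h/\lambda$ is affine in the chart, it follows that $\operatorname{Hess}(\mu_f-h)(e,e)=0$ at $x$. By (6), (8) and the symmetry of $\nabla S$, this means
$$(\nabla_\xi S)(e,e)=-\mu_h(x).$$
The right side does not depend on $e$. By (13), the left side is $dm(\xi)-2Bv_\xi v_e^2$, which does depend on the unit vector $e\perp\xi$ by our choice of $\xi$. This contradiction completes the proof. ∎

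At a fixed budget, the gain can be arbitrarily large even near a round model. Take the $\ell_2$ adversary on $\mathbb R^d$ with $d\ge3$ and $\epsilon=1$, and the examples $x_j=3je_1$ for $1\le j\le k$, all labeled $1$. For each $I\subseteq\{1,\dots,k\}$, choose a different unit vector $a_I\perp e_1$. Choose a trigonometric polynomial $\psi:\mathbb R^d\to\mathbb R^d$ such that $a_I^T\psi(x_j+a_I)$ is $-1$ for $j\in I$ and $1$ otherwise. For small $\eta>0$, the map $\phi=\mathrm{id}+\eta\psi$ is an immersion, and $1-a_I^T\phi$ is correct exactly on $I$. So $\operatorname{VC}=d+1$ while $\operatorname{AVC}\ge k$.

## 5 Halfspaces in low dimension are not rigid

For halfspaces in dimension at least four, Theorem 2 says that only metrics of constant curvature can preserve the VC-dimension. We now show that this fails in dimensions two and three. In the plane, the metric need not even be Riemannian.

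**Theorem 3.** *Let $\mathcal X\subseteq\mathbb R^2$ be open. Let $\rho$ be a metric inducing its topology, in which closed balls are compact and any two points are joined by a shortest path. Then halfplanes satisfy $\operatorname{AVC}(\mathcal H,R_\epsilon)\le3$ for every $\epsilon$.*

*Proof.* Suppose that four examples are shattered, and fix a classifier for each pattern. Replace each $N(x_j)$ by a ball $B_j$ of slightly larger radius $\epsilon_j$. Correct answers remain correct. Wrong answers become strictly wrong, except those of the zero function, which accounts for at most one pattern.

For a unit vector $a$, let $H_j(a)$ be the maximum of $a^Ty$ over $B_j$ if $c_j=-1$, and the minimum if $c_j=1$. Order the four indices by $H_j(a)$, as $a$ runs over the normals of the nonconstant chosen classifiers. At least $13$ of the $14$ nonempty proper subsets occur as initial segments. Since $H_j(a)$ is strictly monotone in $\epsilon_j$, we may assume that there are no ties.

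We claim that each pair of indices changes order at most twice as $a$ goes around the circle. For opposite labels, $H_i-H_j$ is, up to sign, the support function of a difference of the two balls. A support function is negative on a convex cone, so the claim holds.

For equal labels, four changes would give points $p_1,p_3\in B_i\setminus B_j$ and $p_2,p_4\in B_j\setminus B_i$ that alternate on the boundary of the convex hull of $B_i\cup B_j$. Then a shortest path from $x_i$ to some $p\in\{p_1,p_3\}$ meets a shortest path from $x_j$ to some $q\in\{p_2,p_4\}$. Exchanging their ends gives the contradiction
$$\epsilon_i+\epsilon_j<\rho(x_i,q)+\rho(x_j,p)\le\rho(x_i,p)+\rho(x_j,q)\le\epsilon_i+\epsilon_j.$$

The orderings therefore lie on a closed walk of at most $12$ adjacent transpositions. Each transposition creates one initial segment. Every segment that occurs must be created at some step, since more than one occurs of each size. So at most $12$ occur, a contradiction. ∎

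**Theorem 4.** *Let $\mathcal X=\{x\in\mathbb R^3:|x|<1/10\}$ and $g=|dx|^2/G^2$, where $G(x)=1+x^T\operatorname{diag}(1,1,2)\,x$. The curvature of $g$ is not constant. Nevertheless, for every compact $K$, halfspaces satisfy $\operatorname{AVC}_K(\mathcal H,R_\epsilon)\le4$ for all sufficiently small $\epsilon$.*

The proof is in Appendix A.

## 6 Related work and Concluding Remarks

To our knowledge, no converse to the halfspace theorem of [6] was previously known. We now compare with the closest work and conclude.

### 6.1 Related Work

**Exact values and blow-up:** The equality for halfspaces and norms is due to [6], as is the last step in our proof of Theorem 1. Sundaram et al. [14] proved an analogue in strategic classification. They also showed that costs varying from example to example can give halfspaces infinite dimension, and the example ending Section 4 is in that spirit. Such constructions, like that of [12], exhibit particular bad instances. Theorem 2 applies to every model outside an explicit list.

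**General upper bounds:** Attias et al. [1] treat finite neighborhoods, and Filmus et al. [8] treat definable classes and costs. These bounds do not decide when equality holds. Bhusal et al. [4] study the ordinary VC-dimension of metric balls in several geometries.

**Improper learning:** VC classes are robustly learnable even when their adversarial VC-dimension is infinite [12]. Recent work attains sample complexity linear in the VC-dimension [11] and the optimal rates [10]. Our results concern the capacity of the corrupted class and do not affect these rates.

**Differential geometry:** Theorem 2 resembles Beltrami's theorem that a metric whose geodesics are straight lines has constant curvature [3]. The three-function step in Lemma 5 is the classical proof of Dupin's theorem on orthogonal systems. Its conclusion is close to Schouten's characterization of conformal flatness by umbilic hypersurfaces [13]. The system (6) is the equation for parallel tractors [2], with $S$ the Schouten tensor. What is new is that a bound on shattering forces these equations, and then forces constant curvature.

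**Planar arguments:** The exchange of shortest paths in Theorem 3 is familiar from the VC-dimension of balls in planar graphs [5]. The count of transpositions uses the circular sequences of Goodman and Pollack [9].

### 6.2 Concluding remarks

Among analytic linear models and Riemannian adversaries with $d\ge3$ and $D\ge4$, the equality found in [6] characterizes spheres in spaces of constant curvature. Theorem 2 guarantees a gain of at least one, which alone does not change the order of a sample complexity bound. We have not determined the size of the gain for a given model, or classified the cases $d=2$ and $d=D=3$. Costs given by non-Euclidean norms that vary from point to point are a natural next case. There the list must be longer, since it contains halfspaces in every normed space.

## A Proof of Theorem 4

In this appendix, lengths and orthogonality are Euclidean. The trace-free Ricci tensor of $g$ is the trace-free part of the Euclidean Hessian of $G$, divided by $G$. It is nonzero, so the curvature is not constant.

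We may assume that $K$ is convex. For $a\in\mathbb S^2$, let $h_\epsilon(x,a)$ and $h_{-\epsilon}(x,a)$ be the maximum and minimum of $a^Ty$ over $N(x)$. On the $g$-unit sphere at $x$, the function $\xi\mapsto a^T(\exp_xt\xi-x)/t$ extends smoothly to $t=0$, where it has a unique nondegenerate maximum. Hence
$$h_t(x,a)=a^Tx+tG(x)+t^2\Psi(t,x,a)\tag{15}$$
with $\Psi$ smooth for small $|t|$.

Suppose that five examples in $K$ are shattered, and put $H_j(a)=h_{-c_j\epsilon}(x_j,a)$. As in Theorem 3, increase $\epsilon$ slightly and discard the zero function. The five graphs $b=H_j(a)$ then cut $\mathbb S^2\times\mathbb R$ into at least $31$ components. We show that there are at most $30$.

We use the following fact for $k=1,2$. If a function on $\mathbb S^k$ differs from a nonzero affine function $A$ by $O(\epsilon)\|A\|$ in the $C^2$ norm, its zero set is empty, a point, or an embedded $\mathbb S^{k-1}$. Indeed, either it has no zeros, or the linear part of $A$ is comparable to $\|A\|$ and the function has exactly two critical points, both nondegenerate. All error terms below are in $C^2$ and are uniform over examples in $K$.

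**Two graphs.** Let $t=-c_1\epsilon$. If examples $1$ and $2$ have opposite labels, then
$$H_1-H_2=a^T(x_1-x_2)+t\big(G(x_1)+G(x_2)\big)+O(\epsilon^2).$$
If they have equal labels, then $(H_1-H_2)/|x_1-x_2|=a^Te+O(\epsilon)$, where $e$ is the unit vector along $x_1-x_2$. In both cases, $\{H_1=H_2\}$ is empty, a point, or a simple closed curve.

**Three graphs.** Among three examples, two have equal labels, say $1$ and $2$. If all three labels agree, let these two be the farthest pair. The curve $\{H_1=H_2\}$ has a parametrization $a=a_0+O(\epsilon)$, with $a_0$ on the unit circle of $e^\perp$.

Write $x_3=y+z$, where $y=(1-\vartheta)x_1+\vartheta x_2$ and $z\perp e$. Put $\bar G=(1-\vartheta)G(x_1)+\vartheta G(x_2)$. On the curve, $H_3-H_1=H_3-(1-\vartheta)H_1-\vartheta H_2$.

If the third label differs, (15) shows that this function is
$$a_0^Tz-t\big(G(x_3)+\bar G\big)+O(\epsilon|z|+\epsilon^2).$$
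Here $\bar G>0$, because $|\vartheta||x_1-x_2|\le1/5$ and the Euclidean gradient of $G$ has length at most $2/5$.

If the third label agrees, then $\vartheta\in[0,1]$ and $W=\bar G-G(y)\ge\vartheta(1-\vartheta)|x_1-x_2|^2$. The corresponding second difference of $\Psi$ is $O(W)$, so the function is
$$a_0^Tz-tW+O(\epsilon|z|+\epsilon^2W).$$
The three points are distinct, so $|z|+W>0$.

In both cases the fact applies on the circle, and $\{H_1=H_2=H_3\}$ has at most two points.

**Counting.** Insert the graphs one at a time. A family of $k\ge1$ simple closed curves on $\mathbb S^2$, meeting pairwise in at most two points, cuts it into at most $k^2-k+2$ pieces. So the five graphs are cut by their predecessors into at most $1,2,4,8$ and $14$ pieces. Each piece adds at most one component. The total is at most $1+1+2+4+8+14=30$. ∎
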